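\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\pa}{\partial}
\newcommand{\ep}{\varepsilon}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\Ar}{A_{\rm r}}
\newcommand{\cK}{\mathcal K}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\dH}{\operatorname{dist}_{\rm H}}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\title{Input-to-State Stability for the Shape of a Convex Solid in the Planar Quasi-Steady Stefan Problem with Heat Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the one-phase Stefan problem in a bounded convex planar container. A solid core loses heat through its surface at an unknown, spatially uniform rate, and the only input is the total power supplied through an isothermal wall. We prove that the scalar energy feedback of the one-dimensional theory stabilizes the entire shape of a convex solid. In the quasi-steady model, with a gain that is large relative to the heat loss, every convex solid that exceeds the setpoint area and does not touch the wall generates a unique global convex solution, smooth for positive times. Its Hausdorff distance to a solution of the interior Bernoulli problem satisfies an input-to-state stability (ISS) estimate with a linear gain and a transient that decays exponentially in the accumulated heat loss. No closeness to the target, symmetry, or integrability of the heat loss is assumed. For a sufficiently small positive heat capacity, we construct a global solution that satisfies an exponential ISS estimate up to an error proportional to the heat capacity. This second result assumes a smooth, positively curved initial solid, a harmonic initial temperature, and a heat loss bounded away from zero.
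\end{abstract}

\section{Introduction}

In casting, crystal growth and latent heat storage, heat is supplied at a wall in order to place a liquid-solid interface that lies at a distance from it. The standard model is the Stefan problem, in which the temperature diffuses in a domain whose boundary moves with the heat flux.

In one space dimension, the interface can be stabilized by a heat input proportional to the error in the total energy. This law was obtained by backstepping in \cite{KDK} and extended to two phases in \cite{KK}; an earlier enthalpy-based design is \cite{PBT}. Koga, Karafyllis and Krstic \cite{KKK} added an unknown heat loss at the interface, as in Sherman's model \cite{Sherman}. They proved an ISS estimate for bounded and integrable heat losses when the gain is large enough.

In one dimension the interface is a single number, which the energy determines once the temperature has settled. In a planar container the interface is a curve, while the operator may still have only one heater and one aggregate measurement. The question is whether the same feedback then determines the curve. Work on the planar control problem includes local null controllability with surface tension \cite{GM} and the numerical design of Riccati feedback \cite{BBS}. Without control or heat loss, global stability is known for small temperatures \cite{HS}.

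With a heat loss at the interface, the steady states solve the interior Bernoulli problem \cite{FR,CT,HO}. Convergence to Bernoulli free boundaries has been proved by comparison methods for an exterior problem \cite{CL}, and for capillary drops that satisfy a reflection condition and become round \cite{FK}. The interior problem differs in three ways. Its steady states are not explicit, they are unstable under constant power, and the solid can collide with the wall.

The present paper answers the question for convex solids in an arbitrary bounded convex container, with a spatially uniform heat loss and a large gain. Theorem \ref{thm1} treats the quasi-steady model. It gives global existence, instantaneous smoothing, and an ISS estimate in the Hausdorff distance. The constants do not depend on the regularity of the initial solid, which may be a polygon far from the target. To our knowledge, this is the first global stabilization result for the model of \cite{KKK} beyond one dimension. Theorem \ref{thm2} extends the estimate, up to a small error, to a small positive heat capacity, for smooth prepared data and a persistent heat loss.

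The result is analogous to Gage's theorem on area-preserving curve shortening \cite{Gage}, and the proof uses several known ideas. The differential equation for the control input is taken from \cite{KKK}. The conformal formulation is that of Hele-Shaw theory \cite{GV}, where preservation of convexity is known in the absence of a wall and of heat loss \cite{HPV}. We bound the heat flux with a nonlocal version of Tso's quotient \cite{Tso}. We treat the second variation in hodograph coordinates, much as the Gauss map is used for minimal annuli in \cite{MW}.

The model is described in Section \ref{sec:model}. Section \ref{sec:open} derives estimates that hold for any positive input. The main theorem is stated and proved in Section \ref{sec:iss}, and the extension to positive heat capacity in Section \ref{sec:cap}. Section \ref{sec:ex} gives an explicit example, and Section \ref{sec:con} concludes.

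\section{Description of the Physical Process}\label{sec:model}

Let $\Omega\subset\mathbb R^2$ be a bounded convex domain with perimeter $P_\Omega$. A solid at the melting temperature occupies a compact set $K(t)\subset\Omega$, and the rest of $\Omega$ is liquid. We write $|K|$ and $P$ for the area and perimeter of $K$. On $\pa K$, let $s$ be the arclength, $\nu$ the normal pointing into the liquid, $\kappa$ the curvature, and $V$ the velocity in the direction $\nu$. The wall conducts heat well, so its temperature is uniform. With the conductivity and the latent heat scaled to one, the temperature $u$ above the melting point satisfies
\begin{align}
\sigma u_t&=\Delta u\quad\text{in }\Omega\setminus K(t),\label{pde}\\
u&=U(t)\quad\text{on }\pa\Omega,\qquad \int_{\pa\Omega}\pa_nu\dd s=q(t),\label{wall}\\
u&=0,\quad V=d(t)-\pa_\nu u\quad\text{on }\pa K(t).\label{stefan}
\end{align}
Here $\sigma\ge0$ is the scaled heat capacity, $q$ is the manipulated power, $d$ is the heat loss per unit length of interface, and $U$ is part of the unknown. We use the control law of \cite{KDK,KKK}, with length replaced by area:
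\begin{equation}\label{control}
q(t)=-c\Big(\sigma\int_{\Omega\setminus K(t)}u\dd x+\Ar-|K(t)|\Big),
\end{equation}
where $c>0$ is the gain and $\Ar$ is the setpoint for the area of the solid.

\begin{remark}
The model is physically valid as long as
\begin{equation}\label{valid}
u\ge0,\qquad |K(t)|>0,\qquad \delta_K(t):=\dist(K(t),\pa\Omega)>0 .
\end{equation}
\end{remark}

Let $u_K$ be the harmonic function in $\Omega\setminus K$ that vanishes on $K$, is constant on $\pa\Omega$, and has total flux one. Its value on the wall is the thermal resistance $R(K)=\int|\nabla u_K|^2$. Let $p=p_K=\pa_\nu u_K$, so that $\int_{\pa K}p\dd s=1$. In the \emph{quasi-steady model} $\sigma=0$ we have $u=q\,u_K$, and the system becomes
\begin{equation}\label{flow}
V=d(t)-q(t)\,p_K ,
\end{equation}
with the control law $q=cX$, where $X:=|K|-\Ar$. Only the area is measured.

A \emph{convex body} is a compact convex set with interior points. A \emph{convex solution} of \eqref{flow} is a family of convex bodies in $\Omega$ with the following properties. It is continuous in the Hausdorff distance $\dH$ for $t\ge0$. For $t>0$ its boundary is smooth, has positive curvature, is $C^1$ in time with values in smooth curves, and satisfies \eqref{flow}.

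A \emph{steady shape} is a smooth convex body $K\subset\Omega$ with $p_K\equiv1/P$, that is, a convex solution of the interior Bernoulli problem. For constant inputs with $q=dP$, it is a steady state of \eqref{pde}--\eqref{stefan} for every $\sigma$.

We impose the following assumptions.

\begin{assum}\label{a1}
The initial solid $K_0$ is a convex body in $\Omega$ with $\dist(K_0,\pa\Omega)\ge\delta_0>0$.
\end{assum}
\begin{assum}\label{a2}
The heat loss $d$ is continuous, nonnegative and bounded.
\end{assum}
\begin{assum}\label{a3}
The setpoint satisfies $0<\Ar<|K_0|$.
\end{assum}
\begin{assum}\label{a4}
The gain satisfies $\sup_t d(t)\le\ep c$, where $\ep>0$ is a small constant that depends only on $\Omega$, $\Ar$ and $\delta_0$.
\end{assum}

\section{Open-Loop System and Analysis}\label{sec:open}

In this section we study \eqref{flow} with continuous inputs $d\ge0$ and $q>0$. The natural clock is the heat supplied,
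\[
\tau(t)=\int_0^tq(t')\dd t' .
\]
Let $\cK_\delta$ be the class of convex bodies in $\Omega$ with $|K|\ge\delta$ and $\delta_K\ge\delta$. Constants $C$ depend only on $\Omega$, $\delta$ and the number of derivatives involved, unless stated otherwise. Differential inequalities for maxima and minima hold for almost every $t$.

\subsection{Preliminaries}

Let $K\in\cK_\delta$ be smooth. It contains a disc of radius $2r_0\ge1/C$ about its centroid, and $1/C\le R\le C$. Linear barriers at the wall give $|\nabla u_K|\le C$ outside the $\delta/2$-neighborhood of $K$. If $K\subset K'$, then $R(K)\ge R(K')$ by the Dirichlet principle, so $u_K\ge u_{K'}$. Hence
\begin{equation}\label{mono}
K\subset K'\quad\Longrightarrow\quad p_K\ge p_{K'}\ \text{ on }\pa K\cap\pa K' .
\end{equation}

The harmonic potential of a convex ring has convex level curves and no critical points \cite{Lewis}. Let $\kappa$ also denote the curvature of these level curves, and take $u_K$ and its harmonic conjugate as conformal coordinates. Then $\hat\kappa=\kappa/|\nabla u_K|$ is the derivative of $-\log|\nabla u_K|$ with respect to $u_K$. It is therefore harmonic, and so it is positive in the liquid. On $\pa K$, the harmonicity of $\log|\nabla u_K|$ reads $p_{ss}=2p_s^2/p+p^2\pa_\nu\hat\kappa$. By Hopf's lemma,
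\begin{equation}\label{hopf}
p_{ss}>0\quad\text{at every point of $\pa K$ where }\kappa=0 .
\end{equation}
In particular, steady shapes have positive curvature.

For a function $\varphi$ on $\pa K$, let $E\varphi$ be its harmonic extension that is constant on the wall and has zero total flux. By Green's formula the wall value is $\int\varphi p\dd s$, so $E$ preserves order. The operator $\Lambda\varphi=-\pa_\nu E\varphi$ is self-adjoint and elliptic of first order, with $\int\varphi\Lambda\varphi\dd s=\int|\nabla E\varphi|^2$. Moreover $\Lambda\varphi\le0$ at a minimum point of $\varphi$. When $\pa K$ moves with normal velocity $V$, we have $\pa_tu_K=-E(pV)$. Along normal trajectories, with $\nu^\perp$ the unit tangent,
\begin{equation}\label{var}
\dot p=\Lambda(pV)-\kappa pV,\quad \dot\nu=-V_s\nu^\perp,\quad \dot\kappa=-V_{ss}-\kappa^2V,\quad \dot R=-\int p^2V\dd s .
\end{equation}

Let $f(\zeta)=e^{\bar\rho}\zeta+z_0+O(1/\zeta)$ map $\{|\zeta|>1\}$ conformally onto $\mathbb C\setminus K$, and set $\rho(\theta)=\log|f'(e^{i\theta})|$. Let $\cH$ be the Hilbert transform on the circle and $|D|=\cH\pa_\theta$. Then
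\begin{equation}\label{pot}
k:=\kappa e^\rho=1-|D|\rho\ge0,\qquad \rho(\theta)=\bar\rho+\frac1\pi\int_0^{2\pi}\log|e^{i\theta}-e^{iy}|\,k(y)\dd y .
\end{equation}
Since $\int k=2\pi$, this gives $|f'|\le C$. Thus $f$ maps a fixed annulus into the $\delta/2$-neighborhood of $K$. Reflection and Harnack's inequality for $u_K\circ f$ in that annulus give
\begin{equation}\label{varpi}
p=\varpi e^{-\rho},\qquad \varpi\ge1/C,\qquad \|\varpi\|_{C^m}\le C\ \text{ for each }m,
\end{equation}
where $\varpi$ is the radial derivative of $u_K\circ f$ on the unit circle.

\subsection{Local well-posedness and convexity}

\begin{lem}\label{local}
Let $K_0\subset\Omega$ be smooth with positive curvature. Then \eqref{flow} has a unique smooth local solution, and its curvature stays positive. It continues as long as it stays in some $\cK_\delta$ and $\rho$ is bounded in $H^2$. The inputs may depend on $|K|$ and $P$ in a locally Lipschitz way.
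\end{lem}

\begin{proof}
Set $j=q\varpi$, $a=je^{-2\rho}$ and $\mu=Ve^{-\rho}=de^{-\rho}-a$. Let $S\mu$ be the holomorphic function in $|\zeta|>1$, bounded at infinity, with boundary values $\mu-i\cH\mu$. Equation \eqref{flow} is equivalent to $f_t=\zeta f'S\mu$. Differentiating in $\zeta$, dividing by $f'$ and taking real parts gives $\rho_t=k\mu-(\cH\mu)\rho'-|D|\mu$. Since $\mu'=(a-\mu)\rho'-j'e^{-2\rho}$, this is
\begin{equation}\label{rho}
\rho_t+a|D|\rho+(\cH\mu)\rho'=\mu-[\cH,a-\mu]\rho'+\cH(j'e^{-2\rho}),
\end{equation}
coupled with $\dot z_0=\pi^{-1}e^{\bar\rho}\int\mu e^{i\theta}\dd\theta$.

For any $(\rho,z_0)$ near the initial datum in $H^2\times\mathbb C$, recover $f$ from $f'=\exp S\rho$ after discarding the residue. Along solutions of \eqref{rho} the residue stays zero, because $f'_t$ is a derivative. On $|\zeta|\ge1+1/C$, the map $f$ is a Lipschitz function of $(\rho,z_0)\in L^2\times\mathbb C$. The maximum principle and the gradient bound at the wall show that $\varpi\in C^m$ is also a Lipschitz function of these variables.

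Fix $m\ge2$. With $g_n$ the Fourier coefficients of $g$, put $[g]=\sum|n||g_n|$ and
\[
Y=1+\|\pa_\theta^m\rho\|_{L^2}^2,\qquad W=1+[\rho]+[e^{-\rho}]+[\varpi e^{-2\rho}] .
\]
Apply $\pa_\theta^m$ to \eqref{rho} and multiply by $\pa_\theta^m\rho$. The kernel representation of $|D|$ gives
\[
\int a\,g|D|g\ge(\min a)\|g\|_{\dot H^{1/2}}^2-[a]\,\|g\|_{L^2}^2 .
\]
Also $\|[\cH,g]\rho'\|_{H^m}\le C\|g\|_{H^m}[\rho]$, because a frequency of $g$ contributes only when it is at least as large in modulus as that of $\rho$. Integration by parts in the transport term and the Moser product and commutator estimates yield
\begin{equation}\label{energy}
\dot Y+\frac qC\|\pa_\theta^m\rho\|_{\dot H^{1/2}}^2\le C(d+q)WY ,
\end{equation}
where $C$ also depends on $\|\rho\|_\infty$. The factor $W$ is controlled by $\|\rho\|_{H^2}$. The same computation without derivatives bounds the difference of two solutions in $L^2\times\mathbb C$. Existence, uniqueness and continuation now follow by the Friedrichs mollifier method \cite[Ch.~16]{Taylor}.

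At a first zero of the curvature we would have $\dot\kappa\le0$. But \eqref{hopf} and \eqref{var} give $\dot\kappa=qp_{ss}>0$ there.
\end{proof}

\subsection{A priori estimates}

\begin{lem}\label{tso}
A convex solution in $\cK_\delta$ satisfies $p\le C(1+\tau^{-1/2})$. If it is smooth up to $t=0$, then also $p\le C\max p_{K_0}$.
\end{lem}

\begin{proof}
Let $x_0(t)$ be the centroid, so $|\dot x_0|\le C(d+q)$. Put $h=(x-x_0)\cdot\nu\ge2r_0$, $y=(x-x_0)\cdot\nu^\perp$, and
\[
Z=\max_{\pa K}\frac p{h-r_0}\ge\frac1C .
\]
We work at a maximum point, where the value $p_1$ of $p$ is comparable to $Z$. Let $\Gamma=\Lambda p-\kappa p$. By \eqref{var}, $\dot h=V+qyp_s-\dot x_0\cdot\nu$, and so
\begin{equation}\label{Z1}
(h-r_0)\dot Z\le d\,\Gamma-q\big(\Lambda(p^2)-\kappa p^2+Zyp_s\big)+CdZ+CqZ^2 .
\end{equation}

The function $Z(h-r_0)p-p^2$ is nonnegative and vanishes at this point. Hence $\Lambda(p^2)\ge Z\Lambda(hp)-r_0Z\Lambda p$. The harmonic function $M=(x-x_0)\cdot\nabla u_K$ satisfies $M=hp$ and $\pa_\nu M=p-\kappa hp+yp_s$ on $\pa K$. Near the wall $E(hp)-M\le CZ$, so $E(hp)-M\le CZu_K$ everywhere. It follows that $\Lambda(hp)\ge\kappa hp-yp_s-CZ^2$. Using $Z(h-r_0)=p$, we obtain
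\begin{equation}\label{Z2}
\Lambda(p^2)-\kappa p^2+Zyp_s\ge-r_0Z\Gamma-CZ^3 .
\end{equation}

To estimate $\Gamma$, consider the harmonic function
\[
\Theta=Ep-p_1-p_1\log\big(|\nabla u_K|/p_1\big).
\]
It is nonnegative on $\pa K$ and vanishes at the maximum point, where $\pa_\nu\Theta=-\Gamma$. Near the wall, $\Theta\ge p_1\log(p_1/C)$. For large $Z$ the maximum principle gives $\Theta\ge p_1\log(p_1/C)\,u_K/R$, and therefore
\[
\Gamma\le-C^{-1}Z^2\log(Z/C).
\]
Inserting this and \eqref{Z2} into \eqref{Z1}, we find a constant $Z_0$ such that
\begin{equation}\label{Z3}
\dot Z\le-qZ^3\quad\text{whenever }Z\ge Z_0 .
\end{equation}
Both claims follow by integration.
\end{proof}

A bound on $p$ is critical for the scaling of \eqref{rho}. Convexity supplies the small additional gain that makes the dissipation dominate.

\begin{lem}\label{smooth}
Let $m\ge2$ and $N=Y^{1/(2m-1)}$. Consider a convex solution in $\cK_\delta$ on an interval where $p\le B$. For every $L>0$ there is $N_L$ such that
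\begin{equation}\label{N}
\frac{\rm d}{{\rm d}t}\frac1N\ge Lq-Cd\quad\text{whenever }N\ge N_L .
\end{equation}
The constants depend also on $B$, and $C$ does not depend on $L$.
\end{lem}

\begin{proof}
By \eqref{pot} and \eqref{varpi}, $|\rho|\le C$. Hence $\int\rho|D|\rho=\int\rho(1-k)\le C$. Each of the functions $g=\rho,\ e^{-\rho},\ \varpi e^{-2\rho}$ thus has $\|g\|_{H^{1/2}}\le C$ and $\|g\|_{H^m}\le CN^{m-1/2}$. Splitting the sum $[g]$ at $|n|=N$ gives $W\le CN$.

Since $k\ge0$ and $\rho$ is bounded, \eqref{pot} shows that the integral of $k$ over an arc of length $\ell<1$ is at most $C/\log(1/\ell)$. The Fej\'er kernel $F_{2J}$ is at most $CJ$ everywhere and at most $C$ for $J^{-1/2}\le|\theta|\le\pi$. Therefore, for large integers $J$,
\[
\sum_{|n|\le J}n^2|\rho_n|^2\le C\iint F_{2J}(\theta-y)k(\theta)k(y)\dd\theta\dd y\le\frac{CJ}{\log J}.
\]
Consequently
\[
Y\le1+\frac{CJ^{2m-1}}{\log J}+\frac CJ\|\pa_\theta^m\rho\|^2_{\dot H^{1/2}} .
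\]
Given $L'\ge1$, take $J=\lceil L'N\rceil$. For large $N$ the first two terms add up to at most $Y/2$, so $\|\pa_\theta^m\rho\|_{\dot H^{1/2}}^2\ge L'NY/C$. Now \eqref{energy} gives $\dot Y\le(Cd+Cq-L'q/C)NY$. This is \eqref{N} for a suitable $L'$.
\end{proof}

\begin{lem}\label{lip}
Let $K_1,K_2$ be convex solutions in $\cK_\delta$ on $[0,T]$ with bounded inputs $(d_i,q_i)$, and let $q_1$ be bounded away from zero. The input $d_2$ may depend on position. Then $\Upsilon=\dH(K_1,K_2)$ satisfies
\[
\Upsilon(t)\le C\Upsilon(0)+C\int_0^t\big(\Upsilon+|q_1-q_2|+\|d_1-d_2\|_\infty\big)\frac{{\rm d}t'}{\sqrt{t'}},
\]
where $C$ depends also on $T$ and on the bounds for the inputs.
\end{lem}

\begin{proof}
Since $\Upsilon$ is bounded and the right side is nondecreasing, it suffices to argue while $\Upsilon$ is small. Take the centroid $x_0$ of $K_1$ as origin. For $b$ near $1$, the function $u_{bK_1}(b\,\cdot)$ is the unit-flux potential of $K_1$ in $\Omega/b$. Its difference with $u_{K_1}$ vanishes on $\pa K_1$ and has zero flux, so it has a zero on the wall of the smaller container. Its oscillation on that wall is at most $C|b-1|$. The maximum principle then gives
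\[
|p_{bK_1}(bx)-p_{K_1}(x)|\le C|b-1|\,p_{K_1}(x).
\]
Let $h_i$ be the support functions, and let $b_+$ and $b_-$ be the maximum and minimum of $h_2/h_1$. Then $\Upsilon$ is comparable to $\max(b_+-1,1-b_-)$. In an extremal direction,
\[
h_1\dot b_\pm=V_2-b_\pm V_1+(b_\pm-1)\dot x_0\cdot\nu ,
\]
and $K_2$ touches $b_+K_1$ from inside or $b_-K_1$ from outside. By \eqref{mono},
\[
\pm\dot b_\pm\le C(1+\max p_{K_1})\big(\Upsilon+|q_1-q_2|+\|d_1-d_2\|_\infty\big).
\]
We conclude by Lemma \ref{tso}. Only Lipschitz regularity of $h_2$ in time was used.
\end{proof}

The last estimate shows that the flux concentrates where the solid is close to the wall.

\begin{lem}\label{repel}
Let $0<\Ar\le\bar A<|\Omega|$. There are $\delta_1,\vartheta>0$, depending only on $\Omega,\Ar,\bar A$, with the following property. If $K$ is a smooth convex body with $\Ar\le|K|\le\bar A$ and $0<\delta_K\le\delta_1$, then $p\ge(1+\vartheta)/P$ at every point of $K$ nearest to the wall.
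\end{lem}

\begin{proof}
At such a point, the supporting lines of $K$ and $\Omega$ with normal $\nu$ are a distance $\delta_K$ apart. Comparison with a linear function gives $p\ge R/\delta_K$.

Fix a convex domain $\Omega'\Subset\Omega$ with $|\Omega\setminus\Omega'|\le\frac12\min(\Ar,|\Omega|-\bar A)$. By the relative isoperimetric inequality, $\pa K\cap\Omega'$ has length at least some $\ell_0>0$. Fix a Lipschitz function $1\le\chi\le2$ with $\chi=2$ on $\Omega'$ and $\chi=1$ on $\pa\Omega$. Use $\min\{1,\dist(\cdot,K)/(\delta_K\chi)\}$ in the Dirichlet principle. Integrating in normal coordinates and using $\int\kappa\dd s=2\pi$, we get
\[
\frac{\delta_K}R\le\int_{\pa K}\frac{{\rm d}s}\chi+C\delta_K\le P-\frac{\ell_0}2+C\delta_K ,
\]
with $C$ depending only on $\Omega$ and $\chi$. Since $P\le P_\Omega$, the claim follows.
\end{proof}

\section{ISS for the Quasi-Steady Stefan Problem}\label{sec:iss}

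Our main result is the following.

\begin{thm}\label{thm1}
Let $\sigma=0$. There are positive constants $\ep,\lambda,M_1,M_2$, depending only on $\Omega$, $\Ar$ and $\delta_0$, such that the following holds under Assumptions \ref{a1}--\ref{a4}.
\begin{enumerate}
\item[(i)] The closed-loop system \eqref{pde}--\eqref{control} has a unique convex solution for all $t\ge0$. It satisfies $q>0$ and the validity conditions \eqref{valid}.
\item[(ii)] For each nominal heat loss $d_*\in[0,\ep c]$, exactly one steady shape $K_*$ satisfies
\begin{equation}\label{balance}
c(|K_*|-\Ar)=d_*P(K_*).
\end{equation}
The error $\Psi(t)=\dH(K(t),K_*)$ satisfies, for all $t\ge0$,
\begin{equation}\label{ISS}
\Psi(t)\le M_1\Psi(0)\exp\Big(-\lambda\int_0^td(t')\dd t'\Big)+\frac{M_2}c\sup_{[0,t]}|d-d_*| .
\end{equation}
\end{enumerate}
\end{thm}

\begin{remark}
The controller does not use $d_*$. With $d_*=0$, the target has area $\Ar$ and \eqref{ISS} is the planar counterpart of the estimate in \cite{KKK}. For heat losses bounded away from zero, \eqref{ISS} is an exponential ISS estimate, and for a constant positive loss the shape converges exponentially. The accumulated loss in the exponent cannot be replaced by $t$. Indeed $V\le d$, so $K(t)$ stays within distance $\int_0^td$ of $K_0$.
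\end{remark}

The rest of this section proves Theorem \ref{thm1}. We decrease $\ep$ finitely many times, and the other constants do not depend on it.

\subsection{Analysis of closed-loop system}

Along with the closed loop we use the \emph{area-preserving flow}, which is \eqref{flow} with $q=1$ and $d=1/P$. Unless stated otherwise, $N$ now refers to $m=16$.

\begin{lem}\label{global}
Theorem \ref{thm1}(i) holds. There are $\delta,\bar N,\tau_0,C$, depending only on $\Omega,\Ar,\delta_0$, such that $K(t)\in\cK_\delta$ for all $t$ and
\begin{equation}\label{late}
N\le\bar N,\qquad 0\le X\le C\ep\qquad\text{whenever }\tau\ge\tau_0 .
\end{equation}
The same holds for the area-preserving flow with $|K_0|=\Ar$, for which $X\equiv0$ and $K(t)$ depends continuously on $K_0$.
\end{lem}

\begin{proof}
We first derive bounds for any convex solution. Integrating \eqref{flow} gives $\dot X=dP-q$. As in \cite{KKK}, the input therefore solves $\dot q=c(dP-q)$, and
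\begin{equation}\label{q}
q=q(0)e^{-ct}+c\tilde X>0,\qquad \tilde X:=\int_0^te^{-c(t-t')}d(t')P(t')\dd t'\in[0,\ep P_\Omega].
\end{equation}
For $t_1\le t_2$ it follows that
\begin{equation}\label{clock}
\int_{t_1}^{t_2}d\,P\dd t-\ep P_\Omega\le\tau(t_2)-\tau(t_1)\le|\Omega|+\ep P_\Omega c\,(t_2-t_1).
\end{equation}
Also $\Ar<|K|\le|K_0|+\ep P_\Omega$, and so $P\ge P_{\min}:=\sqrt{4\pi\Ar}$. For small $\ep$ the upper bound on the area is less than some $\bar A<|\Omega|$ that depends only on $\Omega$ and $\delta_0$.

When $\delta_K\le\delta_1$, Lemma \ref{repel} gives $\dot\delta_K\ge(1+\vartheta)q/P-d$. We have $dP=\dot{\tilde X}+c\tilde X$, $c\tilde X\le q$, and $\dot P=\int\kappa V\dd s\le2\pi\ep c$. Hence, for small $\ep$,
\begin{equation}\label{clear}
\frac{\rm d}{{\rm d}t}\Big(\delta_K+\frac{\tilde X}P\Big)\ge\frac{\vartheta q}P-\frac{2\pi\ep q}{P^2}\ge\frac{\vartheta q}{2P}\quad\text{whenever }\delta_K\le\delta_1 .
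\end{equation}
Put $\delta=\frac12\min(\delta_0,\delta_1,\Ar)$. Then $\delta_K\ge2\delta-\ep P_\Omega/P_{\min}\ge\frac32\delta$ for small $\ep$.

On a bounded time interval, $q$ is bounded away from zero, so we can choose $L$ with $Lq-Cd\ge1$ in \eqref{N}. For smooth $K_0$ with positive curvature, Lemmas \ref{local}--\ref{smooth} then give a global solution. For general $K_0$, approximate it by such bodies with the same area. Lemmas \ref{tso} and \ref{smooth} bound the approximate solutions in every $H^m$ on compact subintervals of $t>0$. The area and perimeter are Lipschitz in $\dH$, so Lemma \ref{lip} and Gronwall's inequality show that the approximations converge locally uniformly on $t\ge0$. The limit is convex and smooth for $t>0$. Its curvature is positive, since $\dot\kappa>0$ at a zero would make it negative just before. Lemma \ref{lip} also gives uniqueness and continuous dependence.

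For $\tau\ge1$, Lemma \ref{tso} gives $p\le C$. By \eqref{clock} and \eqref{N} with a fixed large $L$, the increment of $1/N$ over an interval where $N\ge N_L$ is at least the increment of $\tau$ minus $C\ep$. Thus $N\le2N_L=:\bar N$ for $\tau\ge2$, if $\ep$ is small. Finally, let $\tau_0=|\Omega|+2$. If $\tau\ge\tau_0$, then \eqref{clock} gives $ct\ge2/(\ep P_\Omega)$, and \eqref{q} gives $X\le C\ep$.

For the area-preserving flow the same argument applies, with $X=\tilde X=0$ and $d\le q/P_{\min}$.
\end{proof}

\subsection{Reference error system}

Steady shapes with area in $[\Ar,\bar A]$ have $\delta_K>\delta_1$ by Lemma \ref{repel}, and $\rho=\log(P\varpi)$ by \eqref{varpi}. They therefore form a compact set in $C^\infty$. The constants below are uniform on this set.

Let $K_*$ be such a shape, with perimeter $P_*$ and support function $h_*(\alpha)$. We identify functions of the normal angle $\alpha$ with functions on $\pa K_*$, where ${\rm d}\alpha=\kappa\dd s$. In this subsection $\Lambda$, $E$, $\kappa$ and $s$ refer to $K_*$. If $h$ is the support function of $K(t)$, the reference errors are
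\[
\eta=h-h_*,\qquad \Psi=\|\eta\|_\infty,\qquad X_*=|K|-|K_*| .
\]
Since $p_{K_*}$ is constant, \eqref{var} shows that the derivative of $p_K$ at $K_*$ is $\eta\mapsto(\Lambda-\kappa)\eta/P_*$.

\begin{remark}\label{unstable}
Under the constant power $q=dP_*$ with $d>0$, the linearized system is $\eta_t=-d(\Lambda-\kappa)\eta$. The quadratic form of $\Lambda-\kappa$ takes the value $-2\pi$ at $\eta=1$. Every steady shape is thus linearly unstable in open loop.
\end{remark}

The next lemma shows that fixing the area removes the instability.

\begin{lem}\label{key}
If $\varphi\not\equiv0$ is smooth and $\int\varphi\dd s=0$, then $\int\varphi\Lambda\varphi\dd s>\int\kappa\varphi^2\dd s$.
\end{lem}

\begin{proof}
Write $u=P_*u_{K_*}$, so that $|\nabla u|=1$ on $\pa K_*$, and let $I=\int\varphi^2\dd\alpha$. Choose $b\in\mathbb R$ and a periodic function $\xi(\alpha)$ with
\[
\xi'=\varphi+bh_*,\qquad\int\xi\dd\alpha=0 .
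\]
This is possible because $\int h_*\dd\alpha=P_*>0$. In the liquid, write $z=x_1+ix_2$ and $u_{x_1}-iu_{x_2}=e^{-\ell-i\alpha}$. The angle $\alpha$ has a positive derivative along each level curve of $u$, so $\ell+i\alpha$ is a local holomorphic coordinate. Define real functions $n$ and $g$ by
\[
\Phi=n+ig=bz\,e^{-\ell-i\alpha}+e^{-\ell}\big(i\xi(\alpha)-\xi'(\alpha)\big).
\]
The first term is holomorphic. Direct differentiation gives $g_\alpha=n_\ell$ and $\Phi_\ell+\Phi=b(u_\ell-iu_\alpha)$. Hence
\[
g_\ell^2+g_\alpha^2=|\Phi_\ell|^2=-\tfrac12\pa_\ell|\Phi|^2+b(u_\ell g_\alpha-u_\alpha g_\ell).
\]
By conformal invariance,
\[
|\nabla g|^2\,{\rm d}x_1\wedge{\rm d}x_2=-\tfrac12{\rm d}\big(|\Phi|^2{\rm d}\alpha\big)+b\,{\rm d}u\wedge{\rm d}g .
\]
Integrate between $\pa K_*$ and a level curve of $u$. The last term integrates to zero, and the contribution of the outer curve is nonpositive. On $\pa K_*$ we have $n=-\varphi$ and $g=\xi+bh_*'$. Letting the level curve tend to the wall gives
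\[
\int_{\Omega\setminus K_*}|\nabla g|^2\le\frac12\int_{\pa K_*}(\varphi^2+g^2)\dd\alpha .
\]
By Wirtinger's inequality and the formula $\int(h_*^2-h_*'^2)\dd\alpha=2|K_*|$,
\begin{equation}\label{wirt}
\int_{\pa K_*}(\varphi^2-g^2)\dd\alpha=\int(\xi'^2-\xi^2)\dd\alpha+2b^2|K_*|\ge0 .
\end{equation}
Therefore $\int|\nabla g|^2\le I$.

On $\pa K_*$ we have ${\rm d}g=\varphi\dd\alpha+b(h_*+h_*'')\dd\alpha=\varphi\dd\alpha+b\dd s$, so $\int\varphi\dd g=I$. The function $\psi=E\varphi$ vanishes on the wall. By Stokes' theorem and the Cauchy--Schwarz inequality,
\[
I^2=\Big(\int{\rm d}\psi\wedge{\rm d}g\Big)^2\le I\int|\nabla\psi|^2 .
\]
This proves the inequality in its non-strict form.

If equality holds, then \eqref{wirt} forces $b=0$ and makes $\xi$ a first harmonic. Thus $g$ is a directional derivative of $u$. Equality in the Cauchy--Schwarz inequality makes $\psi$ conjugate to a multiple of $g$, and the boundary values give $\psi=e\cdot\nabla u$ for some vector $e\ne0$. So $e\cdot\nabla u$ tends to zero at the wall. Wall points with an interior tangent disc are dense, so at one of them the normal is not orthogonal to $e$. Hopf's lemma at that point gives a contradiction.
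\end{proof}

\begin{lem}\label{near}
Given $\delta$ and $\bar N$, there are $\Psi_*,\lambda_0,C>0$ with the following property. Let a convex solution in $\cK_\delta$, parametrized by $\tau$, satisfy $\Psi(\tau_1)\le\Psi_*$, and let $N\le\bar N$ and $|X_*|\le\Psi_*$ for $\tau\ge\tau_1$. Then
\[
e^{\lambda_0\tau}\Psi(\tau)\le Ce^{\lambda_0\tau_1}\Psi(\tau_1)+C\sup_{\tau_1\le\tau'\le\tau}e^{\lambda_0\tau'}|X_*(\tau')|\qquad(\tau\ge\tau_1).
\]
\end{lem}

\begin{proof}
Let $\Pi$ subtract the mean with respect to ${\rm d}s$, and let $\cB=\Pi(\Lambda-\kappa)/P_*$. On functions of mean zero, $\cB$ is self-adjoint with compact resolvent and smooth eigenfunctions. By Lemma \ref{key} and compactness of the set of steady shapes, its spectrum lies above some $2\lambda_0>0$. On these functions,
\begin{equation}\label{semi}
\|e^{-\tau\cB}\varphi\|_\infty\le Ce^{-2\lambda_0\tau}\|\varphi\|_\infty .
\end{equation}
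For $\tau\le1$, this holds because $e^{-\tau\Lambda}$ contracts the maximum norm and $P_*\cB-\Lambda$ is bounded in that norm. For $\tau\ge1$, it follows from the spectral theorem and $H^1\subset L^\infty$.

The curves $\pa K$ are bounded in $C^{16}$. While $\Psi\le\Psi_1$, with $\Psi_1$ small, they are $C^2$-close to $\pa K_*$. Then $\eta$ is bounded in $C^{16}$, and interpolation gives $\|\eta\|_{C^4}\le C\Psi^{3/4}$. The map $h\mapsto p_K$ is smooth from $C^4$ to $C^0$ near $h_*$, as one sees by pulling the elliptic problem back to $\Omega\setminus K_*$. Since $P=P_*+\int\eta\dd\alpha$, Taylor's formula gives
\[
p_K-\frac1P=\cB\eta+O(\Psi^{3/2}),\qquad X_*=\int\eta\dd s+O(\Psi^{3/2}).
\]
Now apply $\Pi$ to $\eta_t=d-qp_K$. The heat loss drops out, and
\[
\pa_\tau\Pi\eta=-\cB\Pi\eta+O(|X_*|+\Psi^{3/2}),\qquad \eta=\Pi\eta+O(|X_*|+\Psi^{3/2}).
\]
Duhamel's formula and \eqref{semi} give the stated bound with the extra term $C\Psi_1^{1/2}\sup e^{\lambda_0\tau'}\Psi(\tau')$, which is absorbed for small $\Psi_1$. The bound implies $\Psi\le2C\Psi_*$, so $\Psi$ never reaches $\Psi_1$ if $\Psi_*$ is small.
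\end{proof}

\subsection{The target shape}

Define
\[
\cD(K)=\int\Big(p-\frac1P\Big)^2\Big(p+\frac1P\Big)\dd s,\qquad Q(K)=\frac1P\int p^2\dd s .
\]
Since $\int p\dd s=1$, we have $\cD=\int p^3\dd s-Q$. From \eqref{var} and $d=(q+\dot X)/P$ we obtain
\begin{equation}\label{lyap}
\frac{\rm d}{{\rm d}t}(R+XQ)=q\,\cD+X\dot Q .
\end{equation}
If $\cD(K)=0$, then $\rho=\log(P\varpi)$ is smooth and $K$ is a steady shape.

\begin{lem}\label{target}
For each $A\in(0,|\Omega|)$ there is exactly one steady shape $K_A$ of area $A$, and it depends continuously on $A$.
\end{lem}

\begin{proof}
Run the area-preserving flow from any convex body of area $A$ in $\Omega$. By \eqref{lyap}, $\dot R=\cD$. Since $R$ is bounded, $\cD\to0$ along a sequence of times tending to infinity. By \eqref{late}, a subsequence of the bodies converges to a steady shape, and by Lemma \ref{near} the whole trajectory converges to it. Lemma \ref{near} and continuous dependence show that the basin of each steady shape is open.

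The set of convex bodies of area $A$ in $\Omega$ is connected. Indeed, the Minkowski segment between two of them has area at least $A$ by the Brunn--Minkowski inequality, and each of its members can be shrunk about its centroid to area $A$. Hence there is exactly one basin. Continuity in $A$ follows from uniqueness and compactness.
\end{proof}

By the intermediate value theorem, \eqref{balance} has a solution $K_*$. Every solution satisfies $\Ar\le|K_*|\le\Ar+\ep P_\Omega$. Fix one of them.

\subsection{Stability analysis}

We show that the shape is ISS with respect to the area error, and that the area is ISS with respect to the shape error with a small gain.

\emph{Step 1: bounded values of $\tau$.} For small $|b|$, the parallel body with support function $h_*+b$ has $|p-1/P_*|\le C|b|$. At the maximum and the minimum of $\eta$, the solid touches such a body. By \eqref{mono}, the oscillation $\omega=\max\eta-\min\eta$ satisfies $\dot\omega\le Cq\Psi$ while $\Psi$ is small. Moreover $\Psi\le\omega+C|X_*|$, because $|X_*|\ge P_{\min}\min|\eta|$ when $\eta$ has one sign. Gronwall's inequality gives
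\begin{equation}\label{short}
\Psi(t)\le Ce^{C\tau(t)}\Big(\Psi(0)+\sup_{[0,t]}|X_*|\Big).
\end{equation}
Since $\Psi$ is bounded and the right side is nondecreasing, \eqref{short} holds for all $t$ with a larger $C$.

\emph{Step 2: approach to the target.} For $\tau\ge\tau_0$, \eqref{late} gives $|\dot Q|\le C(d+q)$ and $|X_*|\le C\ep$. Since $Xd=qd/c\le\ep q$, \eqref{lyap} yields
\[
\pa_\tau(R+XQ)\ge\cD-C\ep .
\]
By compactness and Lemma \ref{target}, there is $\gamma_0>0$, independent of $K_*$, such that $\cD\ge2\gamma_0$ for all $K\in\cK_\delta$ with $N\le\bar N$, $|X_*|\le\gamma_0$ and $\Psi\ge\Psi_*$. Take $\ep$ so small that $C\ep\le\min(\gamma_0,\Psi_*)$. As $R+XQ$ is bounded, $\Psi$ cannot stay above $\Psi_*$ on all of $[\tau_0,\tau_0+C/\gamma_0]$. Use \eqref{short} until the first $\tau_1\ge\tau_0$ with $\Psi\le\Psi_*$, and Lemma \ref{near} afterwards. If there is no such $\tau_1$, then $\tau\le\tau_0+C/\gamma_0$ for all time and \eqref{short} suffices. In both cases,
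\begin{equation}\label{gain1}
\sup_{[0,t]}e^{\lambda_0\tau}\Psi\le C\Psi(0)+C\sup_{[0,t]}e^{\lambda_0\tau}|X_*| .
\end{equation}

\emph{Step 3: small gain.} Let $\bar e=c^{-1}\sup_{[0,t]}|d-d_*|$. By \eqref{balance},
\[
\dot X_*=-cX_*+dP-d_*P_*,\qquad |dP-d_*P_*|\le c\,(2\pi\ep\Psi+P_\Omega\bar e)\quad\text{on }[0,t].
\]
For small $\ep$, \eqref{clock} gives $\lambda_0(\tau(t_2)-\tau(t_1))\le C+c(t_2-t_1)/2$. Since $|X_*(0)|\le C\Psi(0)$, variation of constants yields
\begin{equation}\label{gain2}
\sup_{[0,t]}e^{\lambda_0\tau}|X_*|\le C\Psi(0)+Ce^{\lambda_0\tau(t)}\bar e+C\ep\sup_{[0,t]}e^{\lambda_0\tau}\Psi .
\end{equation}
Insert \eqref{gain2} into \eqref{gain1} and absorb the last term. We obtain $\Psi(t)\le C\Psi(0)e^{-\lambda_0\tau(t)}+C\bar e$. The left inequality in \eqref{clock} turns this into \eqref{ISS} with $\lambda=\lambda_0P_{\min}$.

It remains to prove that $K_*$ is unique. For $d_*=0$ this is Lemma \ref{target}. For $d_*>0$, \eqref{ISS} shows that the solution with $d\equiv d_*$ converges to every steady shape satisfying \eqref{balance}. This completes the proof of Theorem \ref{thm1}. \qed

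\section{ISS for the Stefan Problem with Small Heat Capacity}\label{sec:cap}

\subsection{Problem statement}

We return to \eqref{pde}--\eqref{control} with $\sigma>0$. Equations \eqref{pde}--\eqref{wall} are understood in the weak sense, with test functions that vanish on the solid and are constant on the wall. We require $u$ to be locally $L^2$ in time with values in $H^2$ near the interface, and \eqref{stefan} to hold for almost every $t$.

\begin{assum}\label{a5}
The body $K_0$ is smooth with positive curvature, the initial temperature is $q(0)u_{K_0}$ with $q(0)$ determined by \eqref{control}, and $d(t)\ge d_0>0$ for all $t$.
\end{assum}

\subsection{Main result and proof}

\begin{thm}\label{thm2}
There are positive constants $\ep,\lambda',M_1',M_2'$, depending only on $\Omega,\Ar,\delta_0$, such that the following holds under Assumptions \ref{a1}--\ref{a5}. There are $\sigma_0,M_3>0$, depending also on $K_0$, $c$ and $d_0$, such that for $0<\sigma\le\sigma_0$ the closed-loop system \eqref{pde}--\eqref{control} has a global solution. Its solid is convex with a $C^{16}$ boundary, the conditions \eqref{valid} hold, and $|u-qu_K|\le M_3\sigma$. With $d_*$ and $K_*$ as in Theorem \ref{thm1}, it satisfies
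\begin{equation}\label{ISS2}
\Psi(t)\le M_1'\Psi(0)e^{-\lambda'd_0t}+\frac{M_2'}c\sup_{[0,t]}|d-d_*|+M_3\sigma\qquad(t\ge0).
\end{equation}
\end{thm}

\begin{proof}
We treat the flux caused by the heat capacity as a disturbance $G(\theta,t)$ and find it as a fixed point. Constants may now depend on $K_0,c,d_0$, but not on $\sigma$. Let $m=16$ and $\gamma=\sqrt\sigma\le1$. Let $\mathcal G$ be the set of $G$ such that
\[
|G|\le\gamma,\qquad\int_t^{t+1}\|G\|_{H^{m+1/2}}^2\dd t'\le\gamma^2,\qquad\Big|\int_0^t\!\!\int_0^{2\pi}G\dd\theta\dd t'\Big|\le\gamma\qquad(t\ge0).
\]
This set is convex, compact and metrizable in the weak topology of $L^2_{\rm loc}([0,\infty);H^{m+1/2})$.

\emph{Step 1: the interface for given $G\in\mathcal G$.} Consider
\begin{equation}\label{forced}
V=d-(q\varpi+G)e^{-\rho},\qquad\dot q=c(dP-q),
\end{equation}
with the given initial data. Formula \eqref{q} still holds, and $|K|=\Ar+q/c+O(\gamma)$. For small $\sigma$, the area therefore stays in $(\Ar,\bar A)$ and $q\ge\min(q(0),d_0P_{\min})\ge1/C$.

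Equation \eqref{rho} holds with $j=q\varpi+G\ge q\varpi/2$. Put $e(t)=\|G\|_{H^{m+1/2}}+\|G\|_{H^{m+1/2}}^2$, so that $\int_t^{t+1}e\le2\gamma$. While $Y$ is bounded, the new term $\cH(G'e^{-2\rho})$ is at most $C\|G\|_{H^{m+1/2}}$ in $H^{m-1/2}$, and we absorb it with half of the dissipation. The other new terms involve only $\|G\|_{H^m}$. Thus \eqref{energy} holds with the additional term $Ce$. The proof of Lemma \ref{local} gives a unique local solution with $\rho\in C_tH^m\cap L^2_tH^{m+1/2}$.

While $K\in\cK_\delta$ and $N$ is bounded, the inequalities \eqref{clear}, \eqref{Z3} and \eqref{N} hold up to errors $Ce$. Each has a fixed positive margin, because $q\ge1/C$ and $L$ is at our disposal. By \eqref{hopf} and compactness, there are also $\kappa_0,c_0>0$ such that
\[
\frac{\rm d}{{\rm d}t}\min\kappa\ge c_0-Ce\quad\text{whenever }\min\kappa\le\kappa_0 .
\]
For small $\gamma$, a function whose derivative is at least a fixed positive constant minus $Ce$ on an interval decreases by at most $C\gamma$ there. We apply this to $\delta_K+\tilde X/P$, $-Z$, $1/N$ and $\min\kappa$. Fix bounds for $\delta_K$, $Z$, $N$ and $\kappa$, in that order, with room to spare beyond the initial values and the thresholds of these inequalities. Then take $\gamma$ small. None of the bounds can be reached first. Hence the solution is global and positively curved, stays in $\cK_\delta$, and has $Y\le C$.

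\emph{Step 2: the temperature for given $K$ and $q$.} Let $u$ be the weak solution of the linear problem \eqref{pde}--\eqref{wall} with $u=0$ on $\pa K(t)$. It exists and is unique, as one sees by straightening the interface. Testing with the negative part gives the comparison principle, and in particular $u\ge0$. The function $v=u-qu_K$ has zero initial value, vanishes on $\pa K$, is constant on the wall with zero flux, and satisfies
\[
\sigma v_t-\Delta v=-\sigma F,\qquad F=\dot q\,u_K-qE(pV),\qquad|F|\le C .
\]
Let $\beta$ solve $-\Delta\beta=1$ with the same boundary conditions. Then $0\le\beta\le C\dist(\cdot,K)$, and $\beta_t=-E(V\pa_\nu\beta)$ is bounded. For small $\sigma$, the functions $\pm C\sigma\beta$ are barriers. Together with the energy identity, this gives
\begin{equation}\label{v0}
|v|\le C\sigma\dist(\cdot,K),\qquad\int_t^{t+1}\|\nabla v\|_{L^2}^2\dd t'\le C\sigma^2 .
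\end{equation}

In the coordinates $\zeta=e^{r+i\theta}$ on the fixed annulus used for \eqref{varpi}, $\tilde v=v\circ f$ solves
\[
\sigma J(\tilde v_t-S\mu\cdot\nabla\tilde v)-\Delta\tilde v=-\sigma J\,F\circ f,\qquad J=|\zeta f'|^2 .
\]
Uniformly in $r$, the functions $J$ and $1/J$ are bounded in $H^m_\theta$. The harmonic functions $S\mu$ and $F\circ f$ are bounded in $H^m_\theta$ by $Cb(t)$, where $b=1+\|G\|_{H^m}$. Write $\|\cdot\|_l$ for the norm of $L_r^2H_\theta^l$. We claim that for $l=0,\dots,m$, on successively thinner annuli adjacent to $r=0$,
\begin{equation}\label{vl}
\sigma\|\nabla\tilde v(t)\|_l^2+\int_t^{t+1}\big(\sigma^2\|\tilde v_t\|_l^2+\|\nabla^2\tilde v\|_l^2\big)\dd t'\le C\sigma^2 .
\end{equation}
Let $w=\chi(r)\tilde v$, where the cutoff $\chi$ equals one near $r=0$ and is supported in the previous annulus. Then
\[
\sigma Jw_t-\Delta w=\sigma J\,S\mu\cdot\nabla w+g,\qquad\int_t^{t+1}\|g\|_l^2\dd t'\le C\sigma^2,
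\]
by \eqref{v0} and the case $l-1$ of \eqref{vl}. Apply $\pa_\theta^i$ for $i\le l$ and multiply by $\sigma\pa_\theta^iw_t$. Then recover $\Delta w$ from the equation and use $\|\nabla^2w\|_l=\|\Delta w\|_l$. This computation, justified by Galerkin approximation, gives
\[
\sigma\frac{\rm d}{{\rm d}t}\|\nabla w\|_l^2+\frac1C\big(\sigma^2\|w_t\|_l^2+\|\nabla^2w\|_l^2\big)\le C\sigma^2b^2\|\nabla w\|_l^2+C\|g\|_l^2+C\sigma^2\|w_t\|_{l-1}^2 .
\]
The last term comes from commuting with $J$ and is absent for $l=0$. Since $\|\nabla w\|_l\le C\|\nabla^2w\|_l$ and $\int_t^{t+1}b^2\le C$, Gronwall's inequality proves \eqref{vl} for small $\sigma$.

\emph{Step 3: the fixed point.} Let $\hat G=\pa_r\tilde v|_{r=0}$, so that $\pa_\nu u=(q\varpi+\hat G)e^{-\rho}$. The energy balance reads
\begin{equation}\label{bal}
\frac{\rm d}{{\rm d}t}\,\sigma\!\int u\dd x=-\int\hat G\dd\theta .
\end{equation}
By \eqref{v0}, \eqref{vl}, the trace theorem and \eqref{bal}, $\hat G$ satisfies the three conditions defining $\mathcal G$ with $C\sigma$ in place of $\gamma$. Thus $\hat G\in\mathcal G$ for small $\sigma$.

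The map $G\mapsto\hat G$ is weakly continuous. Indeed, if $G_n\rightharpoonup G$, the interfaces are precompact in $C_tH^{m-1}$ on bounded time intervals. Equation \eqref{rho} is affine in $G$, so every limit is the unique solution of \eqref{forced}. The temperatures then converge weakly to the unique solution of the limiting linear problem, and \eqref{vl} gives weak convergence of the traces.

The Schauder--Tychonoff theorem gives a fixed point, which solves \eqref{pde}--\eqref{stefan}. By \eqref{forced} and \eqref{bal}, the quantity $|K|-\Ar-q/c-\sigma\int u$ is constant. It vanishes initially, so the control law \eqref{control} holds.

\emph{Step 4: the estimate.} Decrease $\ep$ so that Theorem \ref{thm1} applies with $\delta$ in place of $\delta_0$, and let $\lambda$, $M_1\ge1$ and $M_2$ be the resulting constants. Define $T$ by $M_1e^{-\lambda d_0T}=1/2$. At any time $t_0$, start the quasi-steady closed loop from the convex body $K(t_0)$. Since $|G|+|q-cX|\le C\sigma$, Lemma \ref{lip} and Gronwall's inequality show that the two solids stay within $C\sigma$ of each other on $[t_0,t_0+T]$. On that interval, \eqref{ISS} gives
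\[
\Psi(t)\le M_1e^{-\lambda d_0(t-t_0)}\Psi(t_0)+\frac{M_2}c\sup_{[0,t]}|d-d_*|+C\sigma .
\]
Iterating over $t_0=0,T,2T,\dots$ proves \eqref{ISS2} with $M_1'=2M_1$, $M_2'=(2M_1+1)M_2$ and $\lambda'=\lambda\log2/\log(2M_1)$.
\end{proof}

\section{An Explicit Example}\label{sec:ex}

Let $\Omega$ be a disc of radius $L$, let $K_*$ be the concentric disc of radius $r$, and take $\sigma=0$ and $d\equiv d_*>0$. In the linearized closed loop, a perturbation $\eta=\cos n\alpha$ decays at the rate
\[
c-\frac{d_*}r\quad(n=0),\qquad\frac{d_*}r\Big(n\coth\big(n\log\tfrac Lr\big)-1\Big)\quad(n\ge1).
\]
The gain acts only on the area mode, which is unstable if $c<d_*/r$. All other modes decay at rates proportional to the heat loss, as in \eqref{ISS}.

The example also shows the role of the isothermal wall. If the power were imposed as a uniform flux, $\coth$ would be replaced by $\tanh$. The rate for $n=1$ would then be negative, and the centered solid would be linearly unstable for every gain.

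\section{Conclusions}\label{sec:con}

In the quasi-steady planar Stefan problem with a uniform heat loss at the interface, feedback of the area to a single isothermal heater controls the whole shape of a convex solid in a convex container. For a large enough gain, the interface becomes smooth at once, stays convex and away from the wall, and satisfies an ISS estimate in which the accumulated heat loss plays the role of time. For smooth prepared data and a persistent loss, an exponential estimate holds for a small heat capacity $\sigma$, up to an error of order $\sigma$. We have not proved uniqueness of solutions for $\sigma>0$. Large heat capacity, nonconvex solids, spatially varying heat loss and three dimensions are not covered.

\end{document}
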